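# Likelihood-Preserving Conversion of List-Mode Emission Data to Bin-Mode Form

Claude

*Autonomous unpublished manuscript*

Abstract—**List-mode processing keeps all the information in an emission scan, at a cost that grows with the number $N$ of events. We ask how many bins are needed to carry the same likelihood function on $J$ voxels. We prove that every list, from any scanner, has a weighted sublist of $O(J\varepsilon^{-3}\log^5N)$ events with exactly the same maximum likelihood images and the same likelihood regions, at all levels, up to a contraction by $1-\varepsilon$. For small $\varepsilon$ and $J\ge\varepsilon^{-3}$ this is optimal apart from the logarithm: some lists require a constant times $J\varepsilon^{-3}$ bins, whatever nonnegative system matrix is assigned to the bins. We also prove that, for any given log-concave prior, $(\frac12+o(1))J^2$ weighted events reproduce the posterior distribution with an error that tends to zero as $J\to\infty$, uniformly over lists and scanners. For weighted sublists the constant $\frac12$ is best possible. The weights are real numbers that depend on the data.**

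Index Terms—**Binning, coreset, emission tomography, list-mode likelihood, probabilistic mixture, sparsification.**

## I. Introduction

Emission data are usually stored in one of two ways. In *bin mode* we keep a count for each of a fixed number of detector bins. In *list mode* we keep every detected event with all its measured attributes. A list loses nothing, but it grows throughout the scan, and each step of the expectation maximization (EM) algorithm must pass through all of it [2], [18].

Byrne [6] showed that both formats lead to the same kind of optimization problem, and that one convergent iteration solves it for arbitrary positive counts and detection probabilities. He observed that bin-mode data can always be written as a list, while the reverse conversion typically loses information. His formulation suggests a way around this loss, because it does not require that a bin be a cell of the detector or that a count be an integer. Can every list be replaced by a short problem of bin-mode form that has essentially the same likelihood function? If so, how short?

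Reproducing the maximum likelihood (ML) image is not enough. That image is usually noisy, and regularization, interval estimation and Bayesian inference all use the likelihood away from its maximum. We therefore consider two stronger requirements.

The first is that every likelihood region be reproduced to relative accuracy $\varepsilon$. We show that $J/\varepsilon^3$ bins, times a power of $\log N$, always suffice. For small $\varepsilon$ and $J\ge\varepsilon^{-3}$, a constant times $J/\varepsilon^3$ can be necessary. The Fisher information alone needs only $O(J/\varepsilon^2)$ bins, so the quadratic approximation to the likelihood predicts the wrong exponent.

The second is that the posterior distribution under a given log-concave prior be reproduced with vanishing error. The worst-case number of weighted events needed is asymptotic to $J^2/2$, with no dependence on $N$.

Section II reviews earlier work and Section III gives the definitions. Section IV shows that ordinary binning can require exponentially many bins. The theorems on likelihood regions are in Section V, with consequences in Section VI. Section VII treats the posterior distribution. The theorems are proved in the Appendix.

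## II. A Brief History of Data Reduction for Likelihoods

Clarkson [9] gave a formula for the Fisher information lost when list-mode events are lumped into bins. Barnes, Han and Özgür [1] showed, in a general setting, that this loss can be severe in high dimensions. The calculation in Section IV is an instance of their principle.

Selecting and weighting events behaves differently. By Carathéodory's theorem, $J$ weighted events can match the gradient of the log likelihood at one image, and so keep that image a maximizer. By the theorem of Batson, Spielman and Srivastava [3], $O(J/\varepsilon^2)$ can match the Hessian at one image to within a factor $1\pm\varepsilon$. Both statements are local.

Global approximation of sums of convex functions goes back to work on subspaces of $L_1$ [5], [20]. The closest results to our first theorem are those of Jambulapati, Lee, Liu and Sidford [13], [14], who obtain nearly linear bounds for sums of norms and for generalized linear models. Their losses are finite and grow at most quadratically, whereas the list-mode loss is infinite when an event has intensity zero. For Poisson regression, Lie and Munteanu [16] show that compression is impossible in general. They obtain small weighted samples in terms of a data-dependent parameter, on a domain shifted away from the singularity.

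Our proof of Theorem 5.1 uses the covering and chaining strategy of [5], [13], [14], and the random walk of Lovett and Meka [17]. Repeated partial coloring was used for sparsification by Reis and Rothvoss [19]. What is new is a notion of accuracy that can be met on the whole nonnegative orthant for every list, the estimate that gives the exponent three, and the matching lower bound.

Weighted samples that approximate a posterior are known as Bayesian coresets [12]. Campbell [7] gives general bounds on their error and applies them as the sample size grows in a fixed model. Huggins, Adams and Broderick [11] summarize data by polynomial statistics. Our Theorem 7.1 also matches polynomial statistics, and its bound is uniform over the data and has the optimal dependence on dimension. Its proof uses second-order conditions for a concave penalty to force sparsity, an idea that appears for least squares in [8].

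## III. Overview of the Relevant Functions

Let $x\ge0$ be the vector of the $J$ voxel intensities. Let $P_{nj}\ge0$ be the probability, or probability density, of the $n$th event on the list, given an emission in voxel $j$. Let $d_j>0$ be the sensitivity of voxel $j$. We assume that $P$ has no zero row or column. Except for a constant, the negative log likelihood is

$$F(x)=d\cdot x-\sum_{n=1}^N\log (Px)_n. \tag{3.1}$$

A change of units for $x$ makes $d_j\le1$, so we do not impose this restriction. The minimizers of $F$ over $x\ge0$ are the *ML images*. We write $G=F-\min F$ and call the sets $\{x\ge0: G(x)\le\tau\}$, for $\tau\ge0$, the *likelihood regions*.

A *bin-mode data set* with $I$ bins consists of positive real counts $y_1,\dots,y_I$, a nonnegative $I$ by $J$ matrix $Q$ with no zero row, and positive sensitivities $d'_j$. It determines

$$F'(x)=d'\cdot x-\sum_{i=1}^Iy_i\log(Qx)_i,\qquad G'=F'-\min F'. \tag{3.2}$$

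Up to a constant, $F'$ is the function minimized in [6] when the parameters $\gamma_j$ there are zero.

A *weighted sublist* is the special case in which $d'=d$ and the rows of $Q$ are rows of $P$. We describe it by a vector $y\ge0$ in $\mathbb R^N$ and write $F_y$ and $G_y$ for its functions. Its size is the number of positive $y_n$.

*Definition 3.1:* Let $0<\varepsilon\le\frac12$. A bin-mode data set is *$\varepsilon$-faithful* to the list if, for every ML image $\hat x$ of the list and every $x\ge0$,

$$G'(x_\varepsilon)\le G(x)\quad\text{and}\quad G(x_\varepsilon)\le G'(x),\qquad x_\varepsilon=\varepsilon\hat x+(1-\varepsilon)x. \tag{3.3}$$

Thus each likelihood region of either data set, contracted about $\hat x$ by the factor $1-\varepsilon$, lies in the region of the other data set at the same level.

We shall often use

$$\psi(z)=z-\log(1+z),\qquad z\ge-1,$$

with $\psi(-1)=+\infty$. Let $p_n$ be the $n$th row of $P$ divided by $(P\hat x)_n$. By strict concavity of the logarithm, $p_n$ does not depend on the choice of $\hat x$. Put $z_n=p_n\cdot(x-\hat x)=p_n\cdot x-1$ and $\lambda=d-\sum_np_n$. Optimality gives $\lambda\ge0$ and $\lambda\cdot\hat x=0$. If

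$$\sum_ny_np_n=\sum_np_n, \tag{3.4}$$

then $\hat x$ also minimizes $F_y$, and

$$G(x)=\lambda\cdot x+\sum_n\psi(z_n),\qquad G_y(x)=\lambda\cdot x+\sum_ny_n\psi(z_n). \tag{3.5}$$

Throughout, $C$ and $c$ are positive absolute constants whose values may change from line to line.

## IV. The Loss From Lumping Events

Let $J=2K$. Take one event for each $s\in\{-1,1\}^K$, so that $N=2^K$. Its row has the entries $(1+s_k)/J$ and $(1-s_k)/J$ in positions $2k-1$ and $2k$. Let $d$ be the vector of column sums. The image with all entries one is then an ML image.

Ordinary binning partitions the events into $I$ classes and adds the rows in each class. Suppose that class $i$ has $y_i$ events, whose vectors $s$ have mean $m_i$. Jensen's inequality gives

$$e^{\|m_i\|^2}\le\frac1{y_i}\sum_{s\in\{-1,1\}^K}e^{m_i\cdot s}\le\frac N{y_i}e^{\|m_i\|^2/2}.$$

Hence $\sum_iy_i\|m_i\|^2\le2\sum_i y_i\log(N/y_i)\le2N\log I$.

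Now add the second derivatives at the ML image in the $K$ directions $e_{2k-1}-e_{2k}$. The sum is $4NK/J^2$ for the list and $4\sum_iy_i\|m_i\|^2/J^2$ for the bins. Binning therefore keeps at most the fraction $4(\log I)/J$ of this Fisher information. A $\frac12$-faithful data set must keep at least one quarter of it, which forces $I\ge e^{J/16}$.

The example also shows why Definition 3.1 compares regions. Suppose we required that $G'$ be within a constant factor of $G$ everywhere. The two functions would then be infinite at the same images. The support of each row of $P$ would contain that of a row of $Q$, and conversely. The $2^K$ supports in $P$ are distinct and of equal size, so every one of them would have to occur in $Q$.

## V. Preserving the Likelihood Regions

*Theorem 5.1:* For every list and every $0<\varepsilon\le\frac12$, there is an $\varepsilon$-faithful weighted sublist $y$ of size at most

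$$C\,J\,\varepsilon^{-3}\log^5(3N). \tag{5.1}$$

It satisfies (3.4) and has exactly the same ML images as the list. The observed Fisher information matrices $H=\sum_np_np_n^T$ and $H_y=\sum_ny_np_np_n^T$ satisfy $(1-\varepsilon)H\preceq H_y\preceq(1+\varepsilon)H$.

No assumption is made about the rank, conditioning or zero pattern of $P$. The ML image may have zero entries and need not be unique.

One might hope to do better by merging events, inventing new rows, or changing the sensitivities. The next theorem covers all of these possibilities.

*Theorem 5.2:* There are absolute constants $c,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $J\ge\varepsilon^{-3}$, there is a list of at most $J^2$ events, with a unique ML image, for which every $\varepsilon$-faithful bin-mode data set has at least $cJ\varepsilon^{-3}$ bins.

The extra power of $1/\varepsilon$ comes from cold spots. In the example, a typical event is explained mainly by one voxel and weakly, with share of order $\varepsilon$, by a second. Near the ML image it says little about the second voxel. In an image where the first voxel is nearly empty it says a great deal. There can be on the order of $\varepsilon^{-3}$ such cold spots, each requiring on the order of $J$ bins of its own.

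## VI. Some Particular Consequences

### A. The List-Mode EM Algorithm

For the sublist of Theorem 5.1, the iteration of [6] is

$$x_j^{k+1}=d_j^{-1}x_j^k\sum_{n:\,y_n>0}P_{nj}\frac{y_n}{(Px^k)_n}. \tag{6.1}$$

By (3.4), every column still has a positive entry among the retained rows. Theorem 5.1 of [6] then says that (6.1) converges to a minimizer of $F_y$ from every positive start. The limit is an exact ML image of the full list, although each step uses only the retained events.

### B. Interval Estimates

Let $a\cdot x$ be a linear functional, such as the activity in a region of interest. The upper end of its profile likelihood interval at level $\tau$ exceeds $a\cdot\hat x$ by

$$e(a,\tau)=\max\{a\cdot(x-\hat x):x\ge0,\ G(x)\le\tau\}.$$

Let $e_y$ be the same quantity for the sublist. By (3.3),

$$(1-\varepsilon)\,e(a,\tau)\le e_y(a,\tau)\le(1-\varepsilon)^{-1}e(a,\tau).$$

This holds for all $a$ and $\tau$ at once, with the nonnegativity constraints in force and without a large-count approximation.

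## VII. Preserving the Posterior Distribution

By a *log-concave prior* we mean a bounded log-concave function $\pi_0$ on the nonnegative orthant that is not almost everywhere zero. Examples are the flat prior, the gamma priors of Lange, Bahn and Little [15] with shape at least one, and Gibbs priors with nonnegative convex penalties. Let $\pi$ and $\pi_y$ be the probability densities proportional to $\pi_0e^{-F}$ and $\pi_0e^{-F_y}$. Write $\mathrm{KL}(\pi,\pi_y)=\int\pi\log(\pi/\pi_y)$.

*Theorem 7.1:* There are absolute constants $C_0$ and $C$ with the following property. For every list, every log-concave prior and every integer $r\ge C_0J^{8/5}$, there is a weighted sublist of size at most $J(J+1)/2+2r$ such that

$$\mathrm{KL}(\pi,\pi_y)\le C\left(\frac{J^4}{r^{5/2}}+\frac{J^3}{r^2}\right). \tag{7.1}$$

With $r=\lceil J^{9/5}\rceil$ and $J$ large, the size is $(\frac12+o(1))J^2$ and the error is $O(J^{-1/2})$. By Pinsker's inequality, the total variation distance also tends to zero. The posterior need not be close to Gaussian.

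*Theorem 7.2:* Let $J\ge3$ and $0<\theta<1$, and take the flat prior. There is a list for which every weighted sublist of size at most $(1-\theta)J(J-1)/2$ has its posterior at total variation distance at least $c\theta$ from $\pi$.

## VIII. Closing Remarks

Ordinary binning can need exponentially many bins, but selecting and weighting events never does. Known results give $J$ events for one ML image and $O(J/\varepsilon^2)$ for the Fisher information. We have shown that the worst-case number for all the likelihood regions is $J/\varepsilon^3$, up to logarithms and in the range of Theorem 5.2. For a posterior under a log-concave prior it is asymptotic to $J^2/2$.

These are existence theorems. The constructions use the whole list, together with an ML image or the posterior, and we make no claim about their running time or the practical size of the constants. We have not determined the correct logarithmic factor in (5.1), or the correct order when $J<\varepsilon^{-3}$. We also do not know whether bins with newly designed rows can improve on Theorem 7.1.

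## Appendix
## Proofs of the Theorems

### A. Three Facts

The first fact is Borell's lemma [4].

*Fact 1:* A nonconstant affine function $Z$ of a random vector with a log-concave density has a log-concave density. If $\Pr(|Z|\le a)\ge\frac23$, then $\Pr(|Z|>ta)\le2^{-t/2}$ for $t\ge1$. One may always take $a=3\mathbb E|Z|$.

The other two facts are also known (compare [10] and [17]), and we include their short proofs.

*Fact 2:* Let $e^{-\varphi}$ be a probability density on $\mathbb R^k$, with $\varphi$ convex. Then $\mathbb E\varphi\le\varphi(x_0)+k$ for every $x_0$.

*Proof:* We may suppose that $\varphi(x_0)$ is finite. For $0<t<1$, convexity and Jensen's inequality give

$$1=t^k\int e^{-\varphi((1-t)x_0+tx)}dx\ge t^k\,\mathbb E\,e^{(1-t)(\varphi-\varphi(x_0))}\ge t^ke^{(1-t)(\mathbb E\varphi-\varphi(x_0))}.$$

Take logarithms, divide by $1-t$, and let $t\to1$. ■

*Fact 3:* Let $U\subset\mathbb R^m$ be a subspace of codimension at most $m/4$. There is a symmetric random vector $s\in U\cap[-1,1]^m$ such that $\mathbb E\,\#\{n:|s_n|=1\}\ge m/2$ and, for all $u\in\mathbb R^m$ and $t>0$,

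$$\mathbb E(s\cdot u)^2\le4\|u\|^2,\qquad \Pr(|s\cdot u|>t\|u\|)\le2e^{-t^2/8}.$$

*Proof:* Start a standard Brownian motion in $U$ at zero. Whenever a coordinate reaches $\pm1$, freeze it and continue in the directions of $U$ that leave the frozen coordinates unchanged. Let $s$ be the position at time 4.

The martingale ending at $s\cdot u$ has quadratic variation at most $4\|u\|^2$, which gives both displayed bounds. If $f$ coordinates are frozen at the end, the motion always had dimension at least $3m/4-f$. Hence $m\ge\mathbb E\|s\|^2\ge4(3m/4-\mathbb Ef)$, so $\mathbb Ef\ge m/2$. ■

### B. Proof of Theorem 5.1

Put $\delta=\varepsilon/2\le\frac14$ and $\ell=\log(3N)$. We may assume that $N$ exceeds (5.1). In particular, $N\ge8$ and $\delta\ge1/N$. Let

$$W=\{(p_n\cdot\xi)_{n=1}^N:\xi\in\mathbb R^J\},$$

a subspace of $\mathbb R^N$ of dimension at most $J$.

Define a convex function $\psi_\delta$ on $\mathbb R$ by

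$$\psi_\delta(0)=0,\qquad \psi_\delta'(t)=1-\frac1{\max(1+t,\delta)}.$$

It agrees with $\psi$ on $[-1+\delta,\infty)$. Put

$$\chi(t)=t\psi_\delta'(t),\qquad\rho(t)=\frac{t^2}{1+|t|}.$$

*Lemma A.1:* For all real $t$ and $t'$, we have $0\le\psi_\delta(t)\le\chi(t)$, $\rho(t)\le\chi(t)$, $\chi((1+\delta)t)\le4\chi(t)$, and

$$(\psi_\delta(t)-\psi_\delta(t'))^2\le\frac2\delta\,\rho(t-t')\,(\chi(t)+\chi(t')). \tag{A.1}$$

*Proof:* The first claim follows from convexity. The second follows because $\chi(t)$ equals $t^2/(1+t)$ for $t\ge-1+\delta$ and $|t|(1/\delta-1)$ otherwise.

Write $\chi(t)=|t|\,|a-1|/a$ with $a=\max(1+t,\delta)$. Replacing $t$ by $(1+\delta)t$ multiplies each of $|t|$ and $|a-1|$ by at most $1+\delta$, and multiplies $a$ by at least $\frac12$. This gives the third claim.

For (A.1), note that $|\psi_\delta'(t)|\le\min(|t|,1)/\delta$, so $(\psi_\delta')^2\le\chi/\delta$. If $|t-t'|\le1$, use the mean value theorem, the monotonicity of $\psi_\delta'$, and $(t-t')^2\le2\rho(t-t')$. If $|t-t'|>1$, then $|\psi_\delta(t)-\psi_\delta(t')|$ is at most $|t-t'|/\delta\le2\rho(t-t')/\delta$, and is also at most $\chi(t)+\chi(t')$. Multiply these two bounds. ■

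For $z\in W$ let

$$\Psi_y(z)=\sum_ny_n\psi_\delta(z_n),\qquad S_y(z)=\sum_ny_n\chi(z_n).$$

We omit the subscript when all weights are one. Since $S_y(z)$ is the derivative of $t\mapsto\Psi_y(tz)$ at $t=1$, convexity and Lemma A.1 give

$$\delta S_y(z)\le\Psi_y((1+\delta)z)-\Psi_y(z)\le4\delta S_y(z). \tag{A.2}$$

We shall find $y$ of the required size that satisfies (3.4) and

$$|\Psi_y(z)-\Psi(z)|\le\tfrac{\delta}{4}S(z)\qquad\text{for all }z\in W. \tag{A.3}$$

*Why (A.3) suffices.* Let $x\ge0$, and let $z\ge-1$ be the corresponding vector in (3.5). Then $w=(1-\varepsilon)z$ corresponds to $x_\varepsilon$. Put $w'=(1+\delta)w$. Since $(1+\delta)(1-2\delta)\le1-\delta$, the entries of $w$ and $w'$ are at least $-1+\delta$, where $\psi_\delta=\psi$. Also $\psi(tz_n)$ is nondecreasing for $t\in[0,1]$. By (A.2), (A.3) and $S(w')\le4S(w)$,

$$\Psi_y(w)\le\Psi(w)+\tfrac\delta4S(w)\le\Psi(w')\le\sum_n\psi(z_n),$$

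$$\Psi(w)\le\Psi(w')-\tfrac\delta4S(w')\le\Psi_y(w')\le\sum_ny_n\psi(z_n).$$

As $\lambda\cdot x_\varepsilon\le\lambda\cdot x$, these inequalities give (3.3).

By (3.5), $G(x)=0$ exactly when $z=0$ and $\lambda\cdot x=0$, and then $G_y(x)=0$. Conversely, $G_y(x)=0$ gives $G(x_\varepsilon)=0$, which forces the same two conditions. The ML images are therefore the same. The assertion about $H_y$ follows by letting $z\to0$ along rays in (A.3).

The construction of $y$ rests on a covering lemma. Write $R(z)=\sum_n\rho(z_n)$.

*Lemma A.2:* For each $\theta>0$ there are numbers $\sigma_n(\theta)\ge0$, with sum at most $J$, having the following property. Every set $T\subset\{z\in W:R(z)\le\tau\}$ has a subset $T'$ of at most $2e^{\tau/\theta}$ points such that each $z\in T$ has a $z'\in T'$ with

$$\rho(z_n-z_n')\le C\ell^2\theta\,\sigma_n(\theta)\qquad\text{for all }n.$$

*Proof:* Let $Z$ have the law $\mu$ on $W$ with density proportional to $e^{-R/\theta}$. This law is log-concave, since $\rho''(t)=2(1+|t|)^{-3}$. Put $\sigma_n(\theta)=\mathbb E\rho(Z_n)/\theta$. By Fact 2, the sum of these numbers is at most $J$.

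Because $\rho''$ is even and decreases with $|t|$, we have $\rho'(g+t)-\rho'(g-t)\le2\rho'(t)$ for $t\ge0$. Integrating gives

$$\rho(g+t)+\rho(g-t)\le2\rho(g)+2\rho(t).$$

Let $\mathcal K=\{g\in W:|g_n|\le C\ell\,\mathbb E|Z_n|\text{ for all }n\}$. By Fact 1, $\mu(\mathcal K)\ge\frac12$ if $C$ is large. The symmetry of $\mathcal K$, the arithmetic-geometric mean inequality and the last display give

$$\mu(z+\mathcal K)\ge e^{-R(z)/\theta}\mu(\mathcal K)\ge\tfrac12e^{-\tau/\theta}\qquad(z\in T).$$

Take a maximal $T'\subset T$ for which the sets $z'+\mathcal K$ are disjoint. It has at most $2e^{\tau/\theta}$ points, and every $z\in T$ lies in some $z'+2\mathcal K$. Finally, $\rho(at)\le a^2\rho(t)$ for $a\ge1$, and $\rho(\mathbb E|Z_n|)\le\mathbb E\rho(Z_n)$. ■

Let $\sigma_n$ be the sum of $\sigma_n(\theta)$ over the powers of two $\theta$ in $[N^{-4},2N^5]$. Then $\sum_n\sigma_n\le CJ\ell$. Call $y\ge0$ *admissible* if it satisfies (3.4) and $\sum_ny_n\sigma_n=\sum_n\sigma_n$. Taking the inner product of (3.4) with $\hat x$ shows that an admissible $y$ has $\sum_ny_n=N$.

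*Lemma A.3:* Suppose that $y$ is admissible, satisfies (A.3), and has size $m\ge8(J+1)$. Then there is an admissible $y'$ of size at most $15m/16$ with

$$|\Psi_{y'}(z)-\Psi_y(z)|\le C\sqrt{\frac{J\ell^5}{\delta m}}\;S(z)\qquad\text{for all }z\in W.$$

*Proof:* By (A.2), (A.3) and Lemma A.1, $\delta S_y\le4\delta S+\frac54\delta S$. Thus $S_y\le6S$.

Let $A$ be the set of $n$ with $y_n>0$ and $y_n\sigma_n\le2\sum_k\sigma_k/m$. It has at least $m/2$ elements. Apply Fact 3 in $\mathbb R^A$ to the subspace defined by

$$\sum_{n\in A}s_ny_np_n=0,\qquad\sum_{n\in A}s_ny_n\sigma_n=0.$$

Set $s_n=0$ outside $A$ and put $y_n'=y_n(1+s_n)$. Then $y'$ is admissible. By symmetry, the expected number of $s_n$ equal to $-1$ is at least $|A|/4$. With probability at least $\frac18$, therefore, at least $|A|/8\ge m/16$ weights become zero.

Put

$$u(z)=(y_n\psi_\delta(z_n))_{n\in A},\qquad X(z)=s\cdot u(z),\qquad b=\sqrt{\frac{J\ell^3}{\delta m}}.$$

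We have $X=\Psi_{y'}-\Psi_y$. It suffices to show that $|X|\le C\ell bS$ on $W$ with probability greater than $\frac78$.

*Intermediate values of $S$.* Let $\tau$ be a power of two in $[N^{-2},2N^5]$, and let $T=\{z\in W:S(z)\le\tau\}$. Since $R\le S$, Lemma A.2 applies to $T$. Use it with $\theta=\tau2^{-k}$, for $k=0,\dots,k_*$, where $k_*=\lceil\log_2N\rceil$. This gives sets $T_k\subset T$ of at most $2\exp(2^k)$ points, and an approximation $z^k\in T_k$ to each $z\in T$. By (A.1),

$$\|u(z)-u(z^k)\|^2\le\frac2\delta\Big(\max_{n\in A}y_n\rho(z_n-z_n^k)\Big)\big(S_y(z)+S_y(z^k)\big)\le Cb^2\tau^22^{-k}. \tag{A.4}$$

The set $T$ is star-shaped, so $u(T)$ is connected and contains zero. By (A.4) with $k=0$, it is covered by five balls of radius $Cb\tau$. Hence $\|u(z^0)\|\le Cb\tau$.

Set $z^{-1}=0$. For each $k$, the increments $u(z^k)-u(z^{k-1})$ take at most $4\exp(2^{k+1})$ values, each of norm at most $Cb\tau2^{-k/2}$. Apply the tail bound in Fact 3 with $t=C\sqrt{2^k+\ell}$, and take a union bound over the increments and the $O(\ell^2)$ pairs $(\tau,k)$. With probability greater than $\frac78$, for all such $\tau$ and all $z\in T$,

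$$|X(z^{k_*})|\le Cb\tau\sum_{k=0}^{k_*}2^{-k/2}\sqrt{2^k+\ell}\le C\ell b\tau.$$

Since $\|s\|\le\sqrt N$, (A.4) also gives $|X(z)-X(z^{k_*})|\le Cb\tau$. Taking the least $\tau\ge S(z)$, we obtain

$$|X(z)|\le C\ell b\,S(z)\qquad\text{whenever }N^{-2}\le S(z)\le N^5. \tag{A.5}$$

We extend (A.5) by homogeneity. Note that $1/N\le b$, and that $S$ increases continuously from zero to infinity along every ray.

*Small values of $S$.* If $S(z)\le N^{-2}$, then $|z_n|\le2/N$ for all $n$. In this range $S(z)$ is within a constant factor of $\|z\|^2$. Also $X(z)$ differs from $X_2(z)=\frac12\sum_ns_ny_nz_n^2$ by at most $CS_y(z)/N\le CS(z)/N$. Thus (A.5) gives $|X_2(z)|\le C\ell b\|z\|^2$ on the surface $S=N^{-2}$. By homogeneity this holds everywhere, and (A.5) follows for $S\le N^{-2}$.

*Large values of $S$.* Let $\psi_\infty(t)=\max\{t,(1-1/\delta)t\}$. Then

$$\psi_\delta\le\chi\le\psi_\infty\le\psi_\delta+\sqrt\chi/\delta.$$

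For the last inequality, use $\log(1+t)\le t/\sqrt{1+t}$ when $t\ge0$. When $t<0$, use $\psi_\infty(t)-\psi_\delta(t)\le\min(|t|,1)/\delta$.

Let $X_1(z)=\sum_ns_ny_n\psi_\infty(z_n)$ and $S_\infty(z)=\sum_n\psi_\infty(z_n)$. If $S\ge N^5$, the Cauchy–Schwarz inequality gives

$$|X-X_1|+|S-S_\infty|\le C\sqrt{NS}/\delta\le CS/N.$$

Both $X_1$ and $S_\infty$ are positively homogeneous of degree one. The argument just given, starting from the surface $S=N^5$, extends (A.5) to $S\ge N^5$. ■

To finish, let $M=C_1J\ell^5\delta^{-3}$. Start with all weights one and apply Lemma A.3 as long as the size exceeds $M$. The sizes decrease geometrically, so at every stage the accumulated error is at most

$$C\sqrt{J\ell^5/(\delta M)}\;S=CC_1^{-1/2}\delta S.$$

For a large absolute constant $C_1$, this is at most $\delta S/4$. Thus (A.3) holds at every stage, including the last. ■

### C. Proof of Theorem 5.2

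Take $\varepsilon_0=2^{-26}$ and $\delta=2^{16}\varepsilon\le2^{-10}$. Put $B=\lceil\delta^{-3}\rceil$ and $K=J-B\ge J/2$. Write an image as $x=(u,v)$, with $u\in\mathbb R^B$ and $v\in\mathbb R^K$.

The list has one event for each pair $(b,k)$, with intensity

$$(Px)_{b,k}=(1-\delta)u_b+\delta v_k,$$

and one further event with intensity $v_1$. Let $d$ be the vector of column sums. Then $G(x)=\sum_n\psi(z_n)$ with $z_n=(Px)_n-1$. The unique ML image $\hat x$ has all entries one.

Suppose that a bin-mode data set with $I\le BK/8$ bins is $\varepsilon$-faithful. Scale its rows $q_i$ to have sum one, which does not change $G'$. By (3.3), the positive image $\hat x$ minimizes $F'$. The gradient of $F'$ therefore vanishes there, and

$$G'(x)=\sum_iy_i\psi(q_i\cdot x-1).$$

*Test images.* Let $S(x)=\sum_nz_n^2/(1+z_n)$, so that $G\le S$. Suppose that all entries of $x$ are at least $2\varepsilon$, and put $x^+=(x-\varepsilon\hat x)/(1-\varepsilon)\ge x/2$. By (3.3) and convexity, both $G'(x)$ and $G(x)$ lie between $G(x_\varepsilon)$ and $G(x^+)$. Convexity along the ray from $\hat x$ then gives

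$$|G'(x)-G(x)|\le2\varepsilon S(x^+)\le8\varepsilon S(x).$$

For $\|h\|_\infty\le\frac14$, let $x(0,h)$ be the image with all $u_b=1$ and with $v_k=1+h_k$. For $1\le b\le B$, let $x(b,h)$ be the same image with $u_b$ lowered to $\delta$.

At any of these images, the events with a lowered voxel contribute at most $K/\delta$ to $S$. The other pairs contribute at most $BK\delta^2/8$, and the last event at most one. Hence $S\le2K/\delta$, and at every test image

$$|G'-G|\le2^{-12}K,\qquad G'\le4K/\delta. \tag{A.6}$$

For a function $f$ of the image, define

$$\Delta_bf(h)=f(x(b,h))+f(x(b,-h))-2f(x(b,0)),\qquad D_bf=\Delta_bf-\Delta_0f.$$

By (A.6),

$$|D_bG'(h)-D_bG(h)|\le2^{-9}K. \tag{A.7}$$

*The contribution of one row.* Let $q$ be a nonnegative row of sum one, with entry $\alpha$ at $u_b$ and part $q^v$ on the $v$ voxels. Put $g=q^v\cdot h$ and $t=1-(1-\delta)\alpha$. Then $|g|\le(1-\alpha)/4\le t/4$. Applying $D_b$ to $\psi(q\cdot x-1)$ gives

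$$\log(1-g^2)-\log(1-g^2/t^2).$$

This lies between $g^2(t^{-2}-1)$ and $\frac{16}{15}g^2(t^{-2}-1)$. In particular, it is nonnegative, and it is at most $7\alpha g^2$ when $\alpha\le\frac12$.

For the event $(b,k)$ we have $g=\delta h_k$ and $t\le2\delta$. Therefore

$$D_bG(h)\ge\|h\|^2/8. \tag{A.8}$$

*Choosing $b$ and $h$.* Let $\alpha_{ib}$ be the entry of $q_i$ at $u_b$. Say that bin $i$ *belongs to* $b$ if $\alpha_{ib}>\frac12$. A bin belongs to at most one $b$. Thus at least $B/2$ values of $b$ have at most $K/4$ bins belonging to them.

For each such $b$, apply Fact 3 in $\mathbb R^K$ to the subspace orthogonal to the parts $q_i^v$ of those bins. Take $h=s/4$. Then $\mathbb E\|h\|^2\ge K/32$, and the bins belonging to $b$ contribute nothing to $D_bG'(h)$. By (A.8) and Fact 3,

$$\mathbb E\,D_bG(h)\ge2^{-8}K,\qquad\mathbb E\,D_bG'(h)\le2\sum_iy_i\alpha_{ib}\|q_i^v\|^2. \tag{A.9}$$

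To bound the last sum, let $\tilde h$ have independent entries $\pm\frac14$ with equal probabilities. By (A.6),

$$\tfrac1{16}\sum_iy_i\|q_i^v\|^2\le\mathbb E\,\Delta_0G'(\tilde h)\le8K/\delta.$$

Since $\sum_b\alpha_{ib}\le1$, the upper bounds in (A.9) add up to at most $256K/\delta$. One of our values of $b$ therefore has

$$\mathbb E\,D_bG'(h)\le\frac{512K}{\delta B}\le2^{-11}K.$$

With (A.7) and (A.9), this gives $2^{-8}\le2^{-9}+2^{-11}$, which is false. Hence $I>BK/8\ge2^{-52}J\varepsilon^{-3}$. ■

### D. Proof of Theorem 7.1

Put $D=J(J+1)/2$. We may assume that $N>D+2r$. In this proof we normalize at the posterior mean $\bar x$. Thus $p_n$ is the $n$th row of $P$ divided by $(P\bar x)_n$, and $z_n=p_n\cdot x-1$. Let

$$v_n=\mathbb E_\pi z_n^2>0,\qquad V=\sum_nv_n.$$

*Lemma A.4:* $V\le CJ$.

*Proof:* We have $-\log\pi=U+\sum_n\psi(z_n)$ with $U$ convex, and $z_n=0$ at $\bar x$. Fact 2 at $\bar x$, with Jensen's inequality for $U$, gives $\sum_n\mathbb E_\pi\psi(z_n)\le J$.

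Now $\psi\ge\rho/2$ and $\mathbb E_\pi|z_n|\le2$. Hence

$$\mathbb E_\pi\psi(z_n)\ge\tfrac12\rho(\mathbb E_\pi|z_n|)\ge\tfrac16(\mathbb E_\pi|z_n|)^2.$$

By Fact 1, the right side is at least $cv_n$. ■

The $r$ events with the largest $v_n$ will keep weight one. Call the others *free*. Each free event has $v_n\le V/r$, which is at most $1/256$ if $C_0$ is large.

Let $Y$ be the set of $y\ge0$ that give weight one to the nonfree events and satisfy the $D$ linear equations

$$\sum_ny_np_np_n^T=\sum_np_np_n^T. \tag{A.10}$$

Since $p_n\cdot\bar x=1$, these equations fix $\sum_ny_n$ and the two functions $\sum_ny_nz_n$ and $\sum_ny_nz_n^2$. In particular, $Y$ is compact and $\sum_ny_nv_n=V$ on $Y$.

Let $\Phi(y)=\mathrm{KL}(\pi,\pi_y)$. Up to an affine function of $y$, it equals

$$\log\int\pi_0(x)e^{-d\cdot x}\prod_n(1+z_n)^{y_n}dx.$$

It is continuous on $Y$, by dominated convergence. If $y\pm te\in Y$ for small $t$, its second derivative at $y$ in the direction $e$ is

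$$\operatorname{Var}_{\pi_y}\Big(\sum_ne_n\log(1+z_n)\Big)=\operatorname{Var}_{\pi_y}\Big(\sum_ne_n\omega_n\Big), \tag{A.11}$$

where $\omega_n=\log(1+z_n)-z_n+z_n^2/2$.

*Lemma A.5:* If $y\in Y$ and $\Phi(y)\le\frac18$, then $\mathbb E_{\pi_y}\omega_n^2\le Cv_n^3$ for every free $n$.

*Proof:* By Pinsker's inequality, $\pi$ and $\pi_y$ are within $\frac14$ in total variation. Chebyshev's inequality then gives

$$\pi_y(|z_n|\le4\sqrt{v_n})\ge\tfrac{11}{16}>\tfrac23.$$

Since $\pi_y$ is log-concave, Fact 1 gives $\mathbb E_{\pi_y}z_n^6\le Cv_n^3$. This handles the set $z_n\ge-\frac12$, on which $|\omega_n|\le|z_n|^3$.

Let $f$ be the density of $1+z_n$ under $\pi_y$. It is log-concave, and it exceeds $\frac43$ somewhere in $[\frac34,\frac54]$. For $t\le\frac12$ it is therefore at least $\min(f(t),\frac43)$ throughout $[\frac12,\frac34]$. Consequently

$$\min(f(t),\tfrac43)\le4\,\pi_y(|z_n|>\tfrac14)\le\tfrac54.$$

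Thus $f(t)\le4\pi_y(|z_n|>\frac14)\le Cv_n^3$ for $t\le\frac12$. On the set $z_n<-\frac12$ we have $|\omega_n|\le|\log(1+z_n)|$. Since $\int_0^{1/2}\log^2t\,dt$ is finite, the lemma follows. ■

We now reduce the size in stages. Suppose that $y\in Y$ has at most $D+2q$ positive free weights, where $q\ge r$. Put

$$\Lambda=C_2\,\frac Vr\Big(\frac Vq\Big)^{3/2},$$

and let $y'$ be a minimizer over $w\in Y$ of

$$\Phi(w)+\Lambda\sum_{n\text{ free}}\sqrt{w_nv_n}. \tag{A.12}$$

Comparison with $y$, and the Cauchy–Schwarz inequality, give

$$\Phi(y')\le\Phi(y)+\Lambda\sqrt{(D+2q)V}. \tag{A.13}$$

We claim that if the right side is at most $\frac18$, then $y'$ has at most $D+q$ positive free weights.

Suppose not, and put $\mu_n=y_n'v_n$. Since $\sum_n\mu_n=V$, the set $A$ of free $n$ with $0<\mu_n\le2V/q$ has more than $D+q/2$ elements. Consider directions supported on $A$, written as $e_n=y_n'\mu_n^{-1/4}\xi_n$. Those that preserve (A.10) form a subspace $\mathcal U$ of vectors $\xi$, of dimension at least $q/2$.

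In such a direction, the second derivative of the penalty in (A.12) is $-\Lambda\|\xi\|^2/4$. By (A.11), that of $\Phi$ is $\xi^T\Gamma\xi$, where $\Gamma$ is the covariance matrix under $\pi_{y'}$ of the variables $y_n'\mu_n^{-1/4}\omega_n$, $n\in A$. Minimality gives $\xi^T\Gamma\xi\ge\Lambda\|\xi\|^2/4$ on $\mathcal U$. By Lemma A.5,

$$\frac{\Lambda q}8\le\operatorname{tr}\Gamma\le C\sum_{n\in A}\mu_n^{3/2}v_n\le C\,\frac Vr\,V\Big(\frac{2V}q\Big)^{1/2}.$$

This is false for a large absolute constant $C_2$, which proves the claim.

Start with all weights one, where $\Phi=0$, and with $q=2^ir\ge N$. Apply the claim for $q=2^ir,2^{i-1}r,\dots,r$. The increases in (A.13) total at most

$$C_2\frac{V^3}r\sum_q\frac{\sqrt{D+2q}}{q^{3/2}}\le C\left(\frac{J^4}{r^{5/2}}+\frac{J^3}{r^2}\right).$$

For $r\ge C_0J^{8/5}$, with $C_0$ large, this is at most $\frac18$. The claim therefore applies at every stage. At the end there remain at most $D+r$ free events and $r$ others. ■

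### E. Proof of Theorem 7.2

Let $d_j=1$. For each pair $j<k$, put on the list $T$ copies of the event with intensity $x_j+x_k$. We show that this list works when $T$ is large.

Describe a sublist by the total weights $Tw_{jk}$ of the pairs. Substitute $x=T\xi$. Its posterior is proportional to $e^{-Tf_w(\xi)}$, where

$$f_w(\xi)=\sum_j\xi_j-\sum_{j<k}w_{jk}\log(\xi_j+\xi_k).$$

The full list has all $w_{jk}=1$, and its minimizer is $\hat\xi_j=(J-1)/2$. The Hessian of $f_w$ at $\hat\xi$ is $(J-1)^{-2}A_w$, where

$$A_w=\sum_{j<k}w_{jk}(e_j+e_k)(e_j+e_k)^T.$$

The matrix $A_1$ of the full list has eigenvalues $J-2$ and $2J-2$.

Use the coordinates $h=\sqrt T(\xi-\hat\xi)$. For bounded $w$, uniformly on compact sets of $h$,

$$Tf_w(\xi)-Tf_w(\hat\xi)=g_T\cdot h+\frac{h^TA_wh}{2(J-1)^2}+o(1), \tag{A.14}$$

where $g_T=\sqrt T\nabla f_w(\hat\xi)$. Convex functions that converge locally uniformly to a positive definite quadratic eventually have a common lower bound growing linearly in $\|h\|$. Whenever (A.14) has such a limit, dominated convergence therefore shows that the posterior tends to a Gaussian in total variation. This is the case for $\pi$.

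Now consider any sequence of sublists of the permitted size, with $T\to\infty$, whose posteriors are within $\frac12$ of $\pi$. Under $\pi_y$, the total $\sum_jx_j$ is gamma distributed with shape $J+T\sum w_{jk}$ and scale one. Comparison with $\pi$ shows that the vectors $w$ are bounded. Pass to a subsequence on which they converge, and call the limit $w$. At least $\theta J(J-1)/2$ of its entries are zero.

Some fixed ball in the $h$ coordinates has $\pi_y$-probability at least $\frac14$ for all large $T$. This forces $g_T$ to be bounded. Otherwise, by (A.14), the probability of that ball would be negligible along a subsequence compared with that of the concentric ball of three times its radius. Pass to a subsequence on which $g_T$ converges.

The limit $A_w$ is positive definite. Otherwise Fatou's lemma would make the normalizing integrals tend to infinity, and the probability of the ball would again tend to zero. Thus $\pi_y$ also tends to a Gaussian.

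Let $\kappa_1,\dots,\kappa_J$ be the eigenvalues of $A_1^{-1/2}A_wA_1^{-1/2}$. Each missing pair gives two entries of $A_1-A_w$ equal to one. In terms of the Frobenius norm,

$$\sum_j(\kappa_j-1)^2\ge\frac{\|A_1-A_w\|_F^2}{(2J-2)^2}\ge\frac\theta4.$$

Whatever their means, the two limiting Gaussian densities $\phi_1$ and $\phi_2$ satisfy

$$\int\sqrt{\phi_1\phi_2}\le\prod_j\Big(\frac{2\sqrt{\kappa_j}}{1+\kappa_j}\Big)^{1/2}\le\exp\Big(-c\sum_j\min\{1,(\kappa_j-1)^2\}\Big)\le e^{-c\theta}.$$

Their total variation distance is thus at least $1-e^{-c\theta}\ge2c'\theta$, for an absolute constant $0<c'\le\frac12$. No sequence of permitted sublists can therefore stay within $c'\theta$ of $\pi$ as $T\to\infty$, and the theorem holds for all large $T$. ■
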